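# Neural networks with one hidden layer: error rates for polyhedral decision regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decision regions of deep threshold networks, deep ReLU networks and oblique decision trees are polyhedral. One hidden layer cannot realize all such regions exactly, and the known general bounds on the width it needs for misclassification probability $\varepsilon$ are polynomial in $1/\varepsilon$. We show that polylogarithmic width suffices, and we determine the exponent. For threshold neurons in $\mathbb R^n$, the worst-case order of the width is $(\log\frac1\varepsilon)^{2\lfloor n/2\rfloor}$, up to a factor $\log\log\frac1\varepsilon$. For the four-quadrant XOR problem, the least error of $N$ neurons is $e^{-\Theta(\sqrt N)}$. The upper bound also holds for ReLU neurons, where the exponent is optimal in odd dimensions. We further determine the exponent for reducing the depth of an oblique forest, the edge of linear weak learners on polyhedral concepts, and the extent to which closeness of two distributions on halfspaces implies closeness on polyhedra.

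## 1 Introduction

A basic question about a classifier architecture is how fast its error decreases with its size. Cybenko [8] proved that one hidden layer can classify any measurable partition of a cube outside a set of arbitrarily small measure. He ended by asking how many neurons a given accuracy requires. We study this question for polyhedral decision regions. These include the decision regions of all threshold and ReLU networks, so the answer measures the cost of replacing a given deep classifier by a shallow one.

With two hidden layers no error is necessary, since two layers of threshold neurons represent every piecewise constant function exactly [13]. One layer is different. It cannot realize the region $\{x_1x_2>0\}$ [12], and further planar obstructions were found by Gibson [11] and by Brightwell, Kenyon and Paugam-Moisy [6]. These arguments exclude error zero but give no rate. In the other direction, one can smooth the indicator of the region and apply an approximation theorem such as Barron's [1]. This gives width polynomial in $1/\varepsilon$. To our knowledge no better general bound was known for threshold or ReLU neurons, and the rate for threshold neurons was unknown even for $\{x_1x_2>0\}$.

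Related work addresses different regimes. The depth separations in [9, 20] concern squared loss in growing dimension. The rates in [19] concern curved boundaries and several hidden layers. The closest earlier idea is Newman's rational approximation [17], which yields sign-representing polynomials of degree logarithmic in the inverse margin [2, 14]. That route gives polylogarithmic width for smooth nonpolynomial activations, which reproduce a polynomial to any precision at fixed width. Threshold and ReLU neurons cannot do this.

We show that $N$ threshold neurons achieve error $\exp(-c(N/\log N)^{1/\kappa})$ with $\kappa=2\lfloor n/2\rfloor$, and that some regions force error $\exp(-CN^{1/\kappa})$. Both bounds come from one observation. By inclusion and exclusion, a polyhedral classifier is a combination of products of at most $n$ signs of affine functions. Take these functions as coordinates and plot their absolute values on a logarithmic scale. For an even number of factors, one neuron then contributes to the product only on a set of *bounded volume*, which can be translated freely by rescaling the weights. Error $\varepsilon$ requires covering a cube of side about $\log(1/\varepsilon)$ by such sets, and a sufficiently even covering achieves it.

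## 2 Formal statement of results

### 2.1 Definitions and notation

#### 2.1.1 Classifiers and distributions

A measurable function $f:\mathbb R^n\to\{\pm1\}$ is a *polyhedral classifier with $m\ge1$ hyperplanes* if it is constant on each open cell of an arrangement of $m$ hyperplanes. The main example is
$$\chi_k(x)=\operatorname{sgn}(x_1)\cdots\operatorname{sgn}(x_k),$$
with arbitrary labels on the coordinate hyperplanes.

A real function $g$ assigns the label $+1$ where $g>0$ and $-1$ elsewhere. We write $\operatorname{err}_\mu(g,f)$ for the $\mu$-probability that this label differs from $f$.

**Definition 1.** Let $b\ge1$. A probability measure $\mu$ on $\mathbb R^n$ is *$b$-regular* if every nonconstant affine function has a positive multiple $h$ such that
$$\mu\{x:\ |\log|h(x)||>T\}\le 2e^{-T/b}\qquad\text{for all }T\ge0. \tag{1}$$

Every log-concave density, in every dimension, is $b$-regular for an absolute constant $b$. To see this, normalize $\mathbb Eh^2=1$. Then $\mu(|h|>1/\gamma)\le\gamma^2$ by Markov's inequality, and $\mu(|h|<\gamma)\le C\gamma$ by [7]. This covers Gaussians and uniform distributions on convex bodies.

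#### 2.1.2 Networks and forests

Let $\sigma(u)=\mathbf 1_{\{u>0\}}$, so that $\operatorname{sgn}u=\sigma(u)-\sigma(-u)$. A *shallow threshold network of width $N$* is a function $c_0+\sum_{i=1}^Nc_i\sigma(h_i(x))$ with affine $h_i$. A *shallow ReLU network* uses $\max\{0,u\}$ in place of $\sigma$. The weights are unrestricted. A *linear classifier* is a function $\pm(2\sigma(h)-1)$.

An *oblique tree* is a binary decision tree with tests $h(x)>0$, for affine $h$, and real numbers at its leaves. A *forest of depth $j$* is a finite sum of oblique trees of depth at most $j$. Thus forests of depth one are shallow threshold networks.

The letters $c,C$ denote positive constants that may change from line to line. They depend only on the parameter $n$, $k$ or $\kappa$ of the statement in question. When $k$ appears, they do not depend on $n$.

### 2.2 Our contributions

#### 2.2.1 Results for one hidden layer

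**Theorem 1.** *Let $n\ge2$ and $\kappa=2\lfloor n/2\rfloor$. Let $f$ be a polyhedral classifier on $\mathbb R^n$ with $m$ hyperplanes, let $\mu$ be $b$-regular, and let $0<\varepsilon\le\frac12$. Put $L=b\log(4m/\varepsilon)$. There is a shallow threshold network $g$ of width at most*
$$C\,m^{3n}L^{\kappa}\log(mL)$$
*with $\operatorname{err}_\mu(g,f)\le\varepsilon$. The same holds for shallow ReLU networks.*

The next result shows that the exponent is optimal for threshold neurons in every dimension, and for ReLU neurons in odd dimensions.

**Proposition 1.** *Let $\mu$ be uniform on $[-1,1]^n$, and let $g$ be a shallow network of width $N\ge1$. Then*
$$\operatorname{err}_\mu(g,\chi_n)\ge\exp(-CN^{1/\kappa}),$$
*where $\kappa=2\lfloor n/2\rfloor$ for threshold neurons ($n\ge2$) and $\kappa=2\lfloor(n-1)/2\rfloor$ for ReLU neurons ($n\ge3$).*

**Example 1 (four-quadrant XOR).** Outside finitely many lines, the function
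$$\psi(x)=-\sum_{s\in\{\pm1\}^2}s_1s_2\,\sigma(1+s_1x_1+s_2x_2)$$
equals $\chi_2(x)$ if $1,|x_1|,|x_2|$ are the side lengths of a triangle, and equals $0$ otherwise. The triangle condition holds whenever $|x_1|,|x_2|\in[1,2)$. Hence
$$g(x)=\sum_{p,q=0}^{L}\psi(2^px_1,2^qx_2)$$
has the sign of $\chi_2$ at almost every point with $2^{-L}\le|x_1|,|x_2|\le1$. It has width $4(L+1)^2$ and error at most $2^{1-L}$ on the square. By Proposition 1, the least error of $N$ threshold neurons is $e^{-\Theta(\sqrt N)}$.

#### 2.2.2 Results for oblique forests

The same method gives the cost of every reduction in tree depth.

**Theorem 2.** *Let $1\le j<k\le n$ and $\kappa=2\lceil(k-j)/2\rceil$.*

1. *Fix a classifier $f$ given by a forest of depth $k$, and a $b$-regular $\mu$. As $\varepsilon\to0$, error $\varepsilon$ is achieved by a forest of depth $j$ with $O\big((\log\frac1\varepsilon)^\kappa\log\log\frac1\varepsilon\big)$ trees.*
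2. *If $\mu$ is uniform on $[-1,1]^n$, then every forest $g$ of depth $j$ with $N\ge1$ trees has $\operatorname{err}_\mu(g,\chi_k)\ge\exp(-CN^{1/\kappa})$.*

Note that $\chi_k$ is computed by a single tree of depth $k$.

#### 2.2.3 Halfspaces as weak learners and as tests

In the last two results, the dependence on the small parameter is sharp up to a constant factor. A distribution $\nu$ has *margin $\gamma$ for $f$* if $f$ is constant on the open ball of radius $\gamma$ around $\nu$-almost every point.

**Theorem 3.** *Let $n\ge2$, $\kappa=2\lfloor n/2\rfloor$ and $0<\gamma\le\frac13$. Let $f$ be a polyhedral classifier with $m$ hyperplanes. For every distribution $\nu$ on $[-1,1]^n$ with margin $\gamma$ for $f$, some linear classifier $\theta$ satisfies*
$$\mathbb E_\nu[f\theta]\ge c\,m^{-n}\big(\log\tfrac m\gamma\big)^{-\kappa}.$$
*For $f=\chi_n$, there is such a $\nu$ with $\mathbb E_\nu[f\theta]\le C(\log\frac1\gamma)^{-\kappa}$ for every linear classifier $\theta$.*

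Mannor and Meir [15] proved the existence of linear weak learners using geometric discrepancy. Their guarantees do not require polyhedral classes, but they decay polynomially with the gap between the classes.

Theorem 3 also gives an algorithm that does not need to know the hyperplanes of $f$. On $D$ points, the best linear classifier can be found by enumeration in time $D^{O(n)}$. If every round achieves correlation $\rho$, then AdaBoost has training error at most $e^{-N\rho^2/2}$ after $N$ rounds [10]. It therefore fits any sample of margin $\gamma$ by a shallow threshold network of width $O(m^{2n}\log^{2\kappa}(m/\gamma)\log D)$.

For probability measures $\mu,\nu$, let $d_k(\mu,\nu)$ be the supremum of $|\mu(S)-\nu(S)|$ over all Boolean combinations $S$ of $k$ halfspaces.

**Theorem 4.** *Let $k\ge2$, $\kappa=2\lfloor k/2\rfloor$ and $0<\delta\le\frac12$. If $\mu$ is $b$-regular on $\mathbb R^n$ and $\nu$ is any probability measure with $d_1(\mu,\nu)\le\delta$, then*
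$$d_k(\mu,\nu)\le C\,\delta\,\big(b\log\tfrac1\delta\big)^{\kappa}.$$
*For $\mu$ uniform on $[-1,1]^k$, there are arbitrarily small $\delta$ and measures $\nu$ with $d_1(\mu,\nu)\le\delta$ and $d_k(\mu,\nu)\ge c\,\delta(\log\frac1\delta)^\kappa$.*

This is a nearly linear form of the Cramér–Wold theorem; see [4] for bounds of power type in transport distance. The case $k=2$ arises in domain adaptation. For linear classifiers, the bounds of Ben-David et al. [3] involve symmetric differences of two halfspaces, while the usual empirical proxy is a single linear discriminator. If one of the two distributions has a log-concave density, this substitution loses only a factor $O(\log^2\frac1\delta)$, independently of the dimension.

Section 3 collects the facts we need about products of signs. Section 4 proves the results on networks and forests, and Section 5 proves Theorems 3 and 4. Section 6 discusses what remains open.

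## 3 Preliminary results on products of signs

The degree bound in the first lemma is due to Varchenko and Gelfand [21]. We include a proof in order to bound the coefficients. For a polynomial $p$, let $\|p\|_1$ be the sum of the absolute values of its coefficients.

**Lemma 1.** *Let $h_1,\dots,h_m$ be nonzero affine functions on $\mathbb R^n$. Let $\varphi$ assign a number in $[-1,1]$ to each cell of their arrangement. There is a multilinear polynomial $p$ of degree at most $n$, with $\|p\|_1\le(2m+1)^n$, such that $\varphi=p(\operatorname{sgn}h_1,\dots,\operatorname{sgn}h_m)$ on every cell.*

*Proof.* We prove the stronger bound $\|p\|_1\le\sum_{i\le n}2^i\binom mi$ by induction on $n$. For $n=0$ take a constant. For $m\le n$, extend $\varphi$ by zero to $\{\pm1\}^m$ and take its multilinear expansion, which has norm at most $2^m$.

Now let $m>n\ge1$. Every sign vector of a cell survives a small perturbation of the $h_i$. Extending $\varphi$ by zero to any new cells, we may assume general position. Choose a generic linear height function, and a level hyperplane $Z$ below all vertices. The induction hypothesis on $Z$ gives a polynomial $p'$ of degree at most $n-1$ that is correct on all cells meeting $Z$. Every other cell has a unique lowest vertex.

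The $n$ hyperplanes through a vertex $v$ define $2^n$ open cones. Exactly one of them, $O_v$, lies above $v$. Its indicator is a product of $n$ factors $(1\pm\operatorname{sgn}h_i)/2$, a polynomial of norm one.

Start from $p'$ and process the vertices from bottom to top. At $v$, add the multiple $c_v\mathbf 1_{O_v}$ that corrects the value on the cell with lowest vertex $v$. All cells treated earlier reach below $v$, so they lie outside $O_v$ and keep their values.

After this step, all $2^n$ cells at $v$ have the correct value. Take the alternating sum of these values. It annihilates $p'$ and every $\mathbf 1_{O_u}$ with $u\ne v$, because each of their monomials omits a hyperplane through $v$. Hence $|c_v|\le2^n$. There are $\binom mn$ vertices, which completes the induction. ∎

For $g:\mathbb R^k\to\mathbb R$ and $t\in\mathbb R^k$, define
$$\Delta g(t)=2^{-k}\sum_{s\in\{\pm1\}^k}s_1\cdots s_k\;g(s_1e^{t_1},\dots,s_ke^{t_k}).$$
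This is the alternating sum used in the classical lower bound for parity [16], applied to a box of variable shape. We bound the volume of the set of shapes on which a product of few signs contributes to it.

Let $h_r(x)=a_{r0}+\sum_{i=1}^ka_{ri}x_i$, for $1\le r\le j$, be nonzero affine functions, possibly constant. Set $t_0=0$ and $u_{ri}=|a_{ri}|e^{t_i}$. For almost every $t$, each function
$$\theta_r(s_0,\dots,s_k)=\operatorname{sgn}\sum_{i=0}^ks_ia_{ri}e^{t_i}$$
takes only the values $\pm1$ on $\{\pm1\}^{k+1}$. We consider only such $t$. Since $\theta_r$ is odd, the set $R_r\subseteq\{0,\dots,k\}$ of variables on which it depends is nonempty. Define the *spread*
$$\operatorname{spr}(t)=\max_r\ \max_{i,i'\in R_r}\ \log(u_{ri}/u_{ri'}).$$

**Lemma 2.** *Let $1\le j<k$, $\kappa=2\lceil(k-j)/2\rceil$ and $P=\prod_{r=1}^j\operatorname{sgn}h_r$. For every axis-parallel cube $Q\subset\mathbb R^k$ of side $T\ge1$ and every $\ell\ge0$,*
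$$\operatorname{vol}\{t\in Q:\ \Delta P(t)\ne0,\ \operatorname{spr}(t)\ge\ell\}\le C\,T^{k-\kappa}e^{-\ell/2}.$$
*The constant depends only on $k$.*

*Proof.* **Step 1: counting components.** Suppose $\Delta P(t)\ne0$. Form a graph on $\{0,\dots,k\}$ by joining indices that lie in a common $R_r$. Call a component *free* if it does not contain $0$. We claim that there are at most $k-\kappa$ free components.

With $s_0=1$ and the other signs uniform, $\Delta P(t)=\mathbb E[s_1\cdots s_k\prod_r\theta_r]$. This expectation factors over the components. Let $\Gamma$ be a free component, and let $j_\Gamma$ be the number of indices $r$ with $R_r\subseteq\Gamma$. Flipping all signs in $\Gamma$ multiplies its factor by $(-1)^{|\Gamma|+j_\Gamma}$. The factor is nonzero, so $|\Gamma|\equiv j_\Gamma\pmod2$. In particular $j_\Gamma\ge1$, because $j_\Gamma=0$ would force $|\Gamma|=1$.

Thus there are at most $j$ free components. If there are exactly $j$, then each has $j_\Gamma=1$ and odd size, and $0$ is isolated. This forces $k\equiv j\pmod2$. The claim follows, since $k-\kappa$ equals $j$ when $k-j$ is even and $j-1$ otherwise.

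**Step 2: bounding projections.** Fix sets $R_1,\dots,R_j$ that give at most $k-\kappa$ free components, and an integer $\ell\ge0$. Let $E$ be the set of $t\in Q$ that produce these sets and have $\ell\le\operatorname{spr}(t)<\ell+1$. It suffices to prove
$$\operatorname{vol}E\le C\,T^{k-\kappa}(\ell+1)^ke^{-\ell}, \tag{2}$$
because we can then sum over $\ell$ and over the boundedly many choices of sets.

If $i,i'\in R_r$, then on $E$ the difference $t_i-t_{i'}$ is within $\ell+1$ of the fixed number $\log|a_{ri'}/a_{ri}|$. So for any two indices in one component, $t_i-t_{i'}$ lies in a fixed interval of length $2k(\ell+1)$.

Project $E$ onto any subset of the coordinates. In each free component that meets the subset, one coordinate ranges over an interval of length $T$. Given these coordinates and $t_0=0$, every other coordinate ranges over an interval of length $2k(\ell+1)$. The projection is therefore contained in a set of volume at most
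$$T^{k-\kappa}\big(2k(\ell+1)\big)^k. \tag{3}$$
Taking all coordinates proves (2) when $e^\ell<8k$.

**Step 3: a large spread forces a near cancellation.** Let $e^\ell\ge8k$ and $t\in E$. For some $r$, the function $\theta_r$ depends on a variable of weight at most $e^{-\ell}U$, where $U=\max_iu_{ri}$. Flipping that variable changes the sign at some $s$, so
$$\Big|\sum_{i=0}^ks_ia_{ri}e^{t_i}\Big|\le2e^{-\ell}U. \tag{4}$$
Some index $i\ge1$ has $u_{ri}\ge U/(2k)$. This is clear unless $U=u_{r0}$, and in that case (4) gives $\sum_{i\ge1}u_{ri}\ge U/2$. For this index, the left side of (4) is at most $\beta u_{ri}$, where $\beta=4ke^{-\ell}\le\frac12$.

Fix $r,s,i$ and all coordinates other than $t_i$. Let $S$ be the sum of the other terms in (4). Then
$$(1-\beta)u_{ri}\le|S|\le(1+\beta)u_{ri}.$$
This confines $t_i$ to an interval of length $\log\frac{1+\beta}{1-\beta}\le3\beta$. Apply Fubini's theorem, with (3) for the other coordinates, and sum over $r,s,i$. This proves (2). ∎

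For even $\kappa\ge2$, define $K:\mathbb R^\kappa\to[-1,1]$ by
$$K=\Delta\big(\operatorname{sgn}(1+x_1+\dots+x_\kappa)\big).$$

**Lemma 3.** *For all $\ell\ge0$, we have $\operatorname{vol}\{t:K(t)\ne0,\ \|t\|_\infty\ge\ell\}\le Ce^{-\ell/2}$. Moreover,*
$$I:=\int_{\mathbb R^\kappa}K(t)\,dt=(-1)^{\kappa/2}(\pi/2)^\kappa.$$

For $\kappa=2$, the integral says that the triangle region of Example 1 has area $\pi^2/2$ in logarithmic coordinates. This is the area computed by Passare [18].

*Proof.* Apply Lemma 2 with $k=\kappa$ and $j=1$. Its bound does not depend on $T$, so it holds on all of $\mathbb R^\kappa$. Where $K\ne0$, Step 1 shows that there is no free component. Hence $R_1=\{0,\dots,\kappa\}$ and $\operatorname{spr}(t)\ge\|t\|_\infty$. This proves the first claim and shows that $K$ is integrable.

We use the formula $\operatorname{sgn}u=\frac2\pi\int_0^\infty\frac{\sin\omega u}{\omega}\,d\omega$, whose partial integrals are uniformly bounded. Averaging over the signs gives
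$$K(t)=(-1)^{\kappa/2}\,\frac2\pi\int_0^\infty\frac{\sin\omega}{\omega}\prod_{i=1}^\kappa\sin(\omega e^{t_i})\,d\omega.$$
Integrate over $[-R,R]^\kappa$ and use bounded convergence:
$$\int_{[-R,R]^\kappa}K=(-1)^{\kappa/2}\,\frac2\pi\int_0^\infty\frac{\sin\omega}{\omega}\,S_R(\omega)^\kappa\,d\omega,\qquad S_R(\omega)=\int_{\omega e^{-R}}^{\omega e^{R}}\frac{\sin v}{v}\,dv.$$
Here $|S_R|\le C$ and $|S_R'(\omega)|\le2/\omega$. Also $S_R(\omega)\to\pi/2$ as $R\to\infty$, for each $\omega>0$.

The derivative of $S_R^\kappa/\omega$ is therefore $O(\omega^{-2})$. Integration by parts shows that the integral over $[\Omega,\infty)$ is $O(1/\Omega)$, uniformly in $R$. On $[0,\Omega]$, dominated convergence applies. Letting $R\to\infty$ and then $\Omega\to\infty$ gives the value of $I$. ∎

## 4 Main proofs (networks and forests)

### 4.1 Replacing a product by a sum

Fix an even $\kappa\ge2$. For $y=(y_0,\dots,y_\kappa)$ and $\tau\in\mathbb R^\kappa$, put
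$$\Pi(y)=\prod_{i=0}^\kappa\operatorname{sgn}y_i,\qquad\Phi_\tau(y)=2^{-\kappa}\sum_{s\in\{\pm1\}^\kappa}s_1\cdots s_\kappa\operatorname{sgn}\Big(y_0+\sum_{i=1}^\kappa s_ie^{\tau_i}y_i\Big).$$
For $T\ge1$, define
$$G_T(y)=\frac1I\int_{[-3T,3T]^\kappa}\Phi_\tau(y)\,d\tau.$$
Thus $G_T$ is an integral of signs of linear forms against a signed measure of total variation at most $CT^\kappa$.

**Lemma 4.** *We have $|G_T|\le C$ everywhere. If $|\log|y_i||\le T$ for all $i$, then $|G_T(y)-\Pi(y)|\le Ce^{-T/2}$.*

*Proof.* If $y_i=0$ for some $i\ge1$, flipping $s_i$ shows that $\Phi_\tau(y)=0$. If $y_0=0$, replacing $s$ by $-s$ shows the same, since $\kappa$ is even.

Otherwise, factor out $\operatorname{sgn}y_0$ and replace $s_i$ by $s_i\operatorname{sgn}(y_i/y_0)$. Using again that $\kappa$ is even, we obtain
$$\Phi_\tau(y)=\Pi(y)\,K(\tau+t),\qquad t_i=\log|y_i/y_0|. \tag{5}$$
Hence $|G_T|\le\int|K|/|I|\le C$. Under the stated condition, $\|t\|_\infty\le2T$, so $t+[-3T,3T]^\kappa$ contains $[-T,T]^\kappa$. The second claim now follows from Lemma 3. ∎

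Next we sample from the integral, as in [1]. A standard additive estimate would require $T^{2\kappa}$ samples. We can do better because, at each $y$, only a fraction $O(T^{-\kappa})$ of the terms are nonzero.

We use the relative deviation inequalities of Vapnik and Chervonenkis [5, Theorem 5.1] in the following form. Suppose a family of events has at most $H$ distinct traces on any $2M$ points. Then there are $M$ points whose empirical measure $\mathbb P_M$ satisfies, for every event $E$ in the family,
$$|\mathbb P_M(E)-\mathbb P(E)|\le C\Big(\sqrt{\frac{\mathbb P(E)\log(2H)}{M}}+\frac{\log(2H)}{M}\Big). \tag{6}$$

**Lemma 5.** *Let $0<\eta\le\frac12$. Some linear combination of at most $C\eta^{-2}T^\kappa\log(T/\eta)$ signs of linear forms is within $\eta$ of $G_T$ on all of $\mathbb R^{\kappa+1}$.*

*Proof.* Let $\mathbb P$ be uniform on $[-3T,3T]^\kappa$, which has volume $V=(6T)^\kappa$. The number $\Phi_\tau(y)$ has at most $2^{\kappa+1}$ possible nonzero values $v$. Consider the events
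$$E_{y,v}=\{\tau:\Phi_\tau(y)=v\}.$$
By (5) and Lemma 3, each has probability at most $C/V$.

On $2M$ given points $\tau$, the trace of $E_{y,v}$ is determined by $v$ and by the signs of $2^{\kappa+1}M$ linear forms in $y\in\mathbb R^{\kappa+1}$. So we may take $H=(CM)^{\kappa+1}$. Summing (6) over $v$ gives points $\tau^1,\dots,\tau^M$ such that, for every $y$,
$$\Big|\frac{V}{IM}\sum_{i=1}^M\Phi_{\tau^i}(y)-G_T(y)\Big|\le C\Big(\sqrt{\frac{V\log M}{M}}+\frac{V\log M}{M}\Big).$$
The right side is at most $\eta$ when $M$ is a sufficiently large constant multiple of $\eta^{-2}V\log(V/\eta)$. Each $\Phi_\tau$ consists of $2^\kappa$ signs. ∎

### 4.2 Upper bounds

**Proof of Theorem 1 and Theorem 2(1).** For Theorem 1, set $k=n$ and $j=1$. In both statements, $\kappa=2\lceil(k-j)/2\rceil$.

In both cases there are nonconstant affine functions $h_1,\dots,h_m$ and a polynomial $p$ of degree at most $k$ such that
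$$f(x)\,p(\operatorname{sgn}h_1(x),\dots,\operatorname{sgn}h_m(x))\ge1$$
whenever no $h_i(x)$ is zero. For a polyhedral classifier, this is Lemma 1. For a forest, write the indicator of each leaf as a product of factors $(1\pm\operatorname{sgn}h_i)/2$. The forest takes finitely many values, so a shift and a rescaling give the inequality.

Let $A=\|p\|_1\ge1$, and let $B$ be the number of monomials of $p$. Scale the $h_i$ to satisfy (1), and put
$$X_T=\{x:\ |\log|h_i(x)||\le T\text{ for all }i\}. \tag{7}$$
Choose $T=b\log(4m/\varepsilon)+C\log(2A)$. Then $\mu(X_T)\ge1-\varepsilon/2$, and the error in Lemma 4 is at most $1/(4A)$.

Since $j+\kappa\ge k$, we can pad each monomial with factors $\operatorname{sgn}1$ until it has exactly $j+\kappa$ factors. Keep $j-1$ of them. Replace the product of the other $\kappa+1$ by the combination from Lemma 5, with $\eta=1/(4A)$. On $X_T$, each monomial changes by at most $1/(2A)$. The resulting function $g$ therefore satisfies $fg\ge\frac12$ on $X_T$. It is a linear combination of at most
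$$C\,BA^2\,T^\kappa\log(2AT)$$
products of $j$ signs of affine functions. Expanding $\operatorname{sgn}h=\sigma(h)-\sigma(-h)$ turns each product into a sum of $2^j$ trees of depth $j$. This proves Theorem 2(1).

For Theorem 1, we have $A,B\le(2m+1)^n$ and $T\le CL$. This gives the stated width for threshold neurons. For ReLU neurons, replace each $\operatorname{sgn}h$ by
$$\max\{0,\lambda h+1\}-\max\{0,\lambda h-1\}-1.$$
The resulting networks converge pointwise to $g$ as $\lambda\to\infty$. By dominated convergence, for large $\lambda$ the misclassified part of $X_T$ has measure at most $\varepsilon/2$. ∎

### 4.3 Lower bounds

**Proof of Proposition 1 and Theorem 2(2).** Let $g$ be a forest of depth $j$ with $N$ trees. By Fubini's theorem, we can fix the last $n-k$ coordinates without increasing the error. We may therefore assume $n=k$.

Almost everywhere, $g$ is a linear combination of at most $4^jN$ products of $j$ signs of nonzero affine functions, where shorter products are padded with $\operatorname{sgn}1$. Let $Q=[-T,0]^k$ with $T\ge1$. Lemma 2 with $\ell=0$ gives a constant $C_1\ge1$ such that
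$$\operatorname{vol}\{t\in Q:\Delta g(t)\ne0\}\le C_1N\,T^{k-\kappa}. \tag{8}$$
Take $T=(2C_1N)^{1/\kappa}$. Then $\Delta g$ vanishes on a subset of $Q$ of volume at least $T^k/2\ge\frac12$.

Suppose that all $2^k$ points $(s_1e^{t_1},\dots,s_ke^{t_k})$ are classified correctly. Then every term of $\Delta g(t)$ is nonnegative, and the terms with label $+1$ are positive. So whenever $\Delta g(t)=0$, at least one of these points is misclassified. The map $t\mapsto(e^{t_1},\dots,e^{t_k})$ has Jacobian at least $e^{-kT}$ on $Q$. Hence
$$\operatorname{err}_\mu(g,\chi_k)\ge2^{-k-1}e^{-kT}\ge\exp(-CN^{1/\kappa}).$$
This proves Theorem 2(2). The case $j=1$, $k=n$ is the threshold part of Proposition 1.

For ReLU neurons, write $\max\{0,h\}=\frac12(h+h\operatorname{sgn}h)$. Since $n\ge2$, the operator $\Delta$ annihilates affine functions. Moreover,
$$\Delta(x_i\operatorname{sgn}h)(t)=e^{t_i}\,\Delta(\operatorname{sgn}x_i\cdot\operatorname{sgn}h)(t).$$
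So $\Delta g(t)\ne0$ forces $\Delta P(t)\ne0$ for one of at most $(n+1)N$ fixed products $P$ of two signs. Thus (8) holds with $k=n$, $j=2$ and $\kappa=2\lfloor(n-1)/2\rfloor$. The rest of the argument is unchanged. ∎

## 5 Weak learners and halfspace tests

The proofs in this section use the integral $G_T$ directly, so they do not lose the logarithmic factor of Lemma 5.

### 5.1 The edge of a linear classifier

**Proof of Theorem 3.** Take $p$ from Lemma 1, with $A=\|p\|_1\le(2m+1)^n$. Scale each $h_i$ so that the maximum of $|h_i|$ on $[-2,2]^n$ is one, and define $X_T$ by (7). Pad each monomial of $p$ to $\kappa+1\ge n$ factors and replace it by $G_T$. Call the result $G$.

By Lemma 4, $|G|\le CA$ everywhere, and $fG\ge1-CAe^{-T/2}$ on $X_T$. Also, $G$ is an integral of signs of affine functions with total variation at most $CAT^\kappa$.

Let $x$ have law $\nu$, and let $z$ be independent and uniform in the ball of radius $\gamma$. Then $f(x+z)=f(x)$ almost surely. A point of $[-2,2]^n$ outside $X_T$ is within distance $Ce^{-T}$ of one of the $m$ hyperplanes. Hence
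$$\Pr[x+z\notin X_T]\le Cme^{-T}/\gamma.$$
Taking $T$ to be a sufficiently large constant multiple of $\log(m/\gamma)$, we obtain $\mathbb E[f(x)G(x+z)]\ge\frac14$.

Translates of affine functions are affine. By averaging, some affine $h$ therefore satisfies $|\mathbb E_\nu[f\operatorname{sgn}h]|\ge c/(AT^\kappa)$. Each of $\pm\operatorname{sgn}h$ is an average of two linear classifiers, which proves the first claim.

For the second claim, put $T=\log(1/\gamma)\ge1$. Let $\nu$ be the law of $(s_1e^{t_1},\dots,s_ne^{t_n})$, where $s$ is uniform in $\{\pm1\}^n$ and $t$ is independent and uniform in $Q=[-T,0]^n$. This distribution has margin $\gamma$ for $\chi_n$. Every linear classifier agrees almost everywhere with $\operatorname{sgn}h$ for some nonzero affine $h$. By Lemma 2,
$$\mathbb E_\nu[\chi_n\operatorname{sgn}h]=T^{-n}\int_Q\Delta(\operatorname{sgn}h)(t)\,dt\le CT^{-\kappa}.\qquad∎$$

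### 5.2 From halfspaces to polyhedra

**Proof of Theorem 4.** Let $S$ be a Boolean combination of the halfspaces $\{h_i>0\}$, $1\le i\le k$, with the $h_i$ scaled to satisfy (1). Put $T=2b\log(1/\delta)\ge1$, and define $X_T$ by (7).

Each set $\{|\log|h_i||>T\}$ has $\mu$-measure at most $2\delta^2\le\delta$. It is the disjoint union of a slab and two halfspaces, so its $\nu$-measure is at most $5\delta$. Hence $(\mu+\nu)(\mathbb R^n\setminus X_T)\le6k\delta$.

On $X_T$, the indicator $\mathbf 1_S$ is a multilinear polynomial in the $k$ signs, of norm at most $2^k$. Pad each monomial to $\kappa+1\ge k$ factors and replace it by $G_T$. By Lemma 4, the resulting function $G$ is bounded by $C$, and it is within $Ce^{-T/2}\le C\delta$ of $\mathbf 1_S$ on $X_T$. Therefore
$$\int|G-\mathbf 1_S|\,d(\mu+\nu)\le C\delta.$$
Every affine $h$ satisfies $|\int\operatorname{sgn}h\,d(\mu-\nu)|\le2\delta$. By Fubini's theorem, $|\int G\,d(\mu-\nu)|\le CT^\kappa\delta$. Adding the two estimates proves the upper bound.

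For the lower bound, let $\mu$ be uniform on $[-1,1]^k$ and let $T\ge1$. Set
$$\rho(x)=\frac{e^{-kT}}{x_1\cdots x_k}\quad\text{if }e^{-T}\le|x_i|\le1\text{ for all }i,$$
and $\rho(x)=0$ otherwise. Then $|\rho|\le1$ and $\int\rho\,d\mu=0$, so $d\nu=(1+\rho)\,d\mu$ defines a probability measure. For bounded measurable $g$, a change of variables gives
$$\int g\,d(\nu-\mu)=e^{-kT}\int_{[-T,0]^k}\Delta g(t)\,dt.$$
Taking $g$ to be the indicator of a halfspace and applying Lemma 2 gives
$$d_1(\mu,\nu)\le\delta:=Ce^{-kT}T^{k-\kappa},$$
where we may assume $C\ge1$. Taking $g$ to be the indicator of $\{\chi_k>0\}$ gives $d_k(\mu,\nu)\ge\frac12e^{-kT}T^k\ge c\,\delta T^\kappa$. Finally, $\log(1/\delta)\le kT$, and $\delta\to0$ as $T\to\infty$. ∎

## 6 Discussion and open questions

### 6.1 The role of the distribution

Some hypothesis such as Definition 1 is necessary. Consider the distribution at the end of Section 5.1. By (8), every shallow threshold network of width at most $cT^\kappa$ misclassifies $\chi_n$ with probability at least $2^{-n-1}$. Since $T$ is arbitrary, no bound on the width holds for all distributions, even at a fixed small error.

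### 6.2 ReLU networks in even dimensions

For even $n$, our results place the worst-case ReLU exponent between $n-2$ and $n$. The function $\chi_n$ cannot give a better lower bound. For $n\ge4$, classify $\chi_{n-1}$ by a combination of signs as in Section 4.2, which has exponent $n-2$, and multiply by $x_n$. Each term $x_n\operatorname{sgn}h$ is the pointwise limit of
$$\frac{|h+\lambda x_n|-|h-\lambda x_n|}{2\lambda}$$
as $\lambda\to0$, and this expression uses four ReLU neurons. For $n=2$, the function $|x_1+x_2|-|x_1-x_2|$ already has the sign of $\chi_2$. We do not know whether another polyhedral classifier requires a larger exponent.

### 6.3 Open questions

For a fixed target and threshold neurons, Theorem 1 and Proposition 1 differ by a factor $\log\log(1/\varepsilon)$. It comes from the sampling in Lemma 5. Example 1 avoids it for the four-quadrant problem, but we have not removed it in general.

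We have also not optimized the factor $m^{3n}$ or the dependence of the constants on $n$. It would be interesting to determine the optimal width jointly in the accuracy and the number of hyperplanes.

## References

1. A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39 (1993).
2. R. Beigel, N. Reingold, D. Spielman. PP is closed under intersection. *J. Comput. Syst. Sci.* 50 (1995).
3. S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, J. W. Vaughan. A theory of learning from different domains. *Machine Learning* 79 (2010).
4. S. G. Bobkov, F. Götze. Quantified Cramér–Wold continuity theorem for the Kantorovich transport distance. Preprint (2024).
5. S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9 (2005).
6. G. Brightwell, C. Kenyon, H. Paugam-Moisy. Multilayer neural networks: one or two hidden layers? *NIPS* 9 (1996), 148–154.
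7. A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8 (2001).
8. G. Cybenko. Approximation by superpositions of a sigmoidal function. *Math. Control Signals Systems* 2 (1989).
9. R. Eldan, O. Shamir. The power of depth for feedforward neural networks. *COLT* (2016).
10. Y. Freund, R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. Syst. Sci.* 55 (1997).
11. G. J. Gibson. Exact classification with two-layer neural nets. *J. Comput. Syst. Sci.* 52 (1996).
12. G. J. Gibson, C. F. N. Cowan. On the decision regions of multilayer perceptrons. *Proc. IEEE* 78 (1990).
13. S. Khalife, H. Cheng, A. Basu. Neural networks with linear threshold activations: structure and algorithms. arXiv:2111.08117.
14. A. R. Klivans, R. A. Servedio. Learning intersections of halfspaces with a margin. *J. Comput. Syst. Sci.* 74 (2008).
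15. S. Mannor, R. Meir. On the existence of linear weak learners and applications to boosting. *Machine Learning* 48 (2002).
16. M. Minsky, S. Papert. *Perceptrons.* MIT Press (1969).
17. D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.* 11 (1964).
18. M. Passare. How to compute $\sum1/n^2$ by solving triangles. *Amer. Math. Monthly* 115 (2008).
19. P. Petersen, F. Voigtlaender. Optimal approximation of piecewise smooth functions using deep ReLU neural networks. *Neural Networks* 108 (2018).
20. I. Safran. Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877 (2026).
21. A. N. Varchenko, I. M. Gelfand. Heaviside functions of a configuration of hyperplanes. *Funct. Anal. Appl.* 21 (1987).
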